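# The Training Cost of Uncertainty Quantification and Reduction for Over-Parameterized Neural Networks Beyond the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For over-parameterized neural networks trained with the square loss, the procedural-noise-correcting (PNC) predictor of Huang, Lam and Zhang recovers the infinite deep ensemble from two trainings. It also yields confidence intervals from four. We show that both results fail for every smooth convex loss that is not quadratic, and we determine the best possible replacement. Among procedures that treat the network as a black box, the minimax mean squared error for the infinite ensemble with $m$ trainings and $N$ untrained networks is of order $m^{-4}+N^{-1}$. Hence $m$ trainings can do the work of an ensemble with order $m^4$ members, and no more. The lower bound allows adaptively chosen artificial inputs, labels, losses and regularization. In binary classification with $n$ data points, exact removal of procedural noise takes at least $n-1$ trainings, and $n^{1/4}$ trainings is the threshold for uniformly valid confidence intervals of length $O(n^{-1/2})$.

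## 1 Introduction

Uncertainty quantification for a neural network must account for randomness in the training procedure as well as in the data. The usual remedy for the former is the deep ensemble [2], in which $m$ trainings divide the procedural variance by $m$. Huang, Lam and Zhang [1] showed that wide networks permit much more. Their PNC predictor subtracts an auxiliary network, trained on artificial labels, and obtains the infinite ensemble exactly. Combined with batching or the cheap bootstrap, it gives asymptotically exact confidence intervals from four trainings. Their analysis concerns the square loss, and they propose general losses and classification as the next step.

The goal of this paper is to determine how far that extension can go. We obtain three results.

1. **A lower bound.** For a non-quadratic loss, any black-box procedure with $m$ trainings has worst-case procedural mean squared error at least $cm^{-4}$. With cross-entropy, exact removal takes between $n-1$ and $n$ trainings.
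2. **A matching predictor.** A low-rank version of PNC attains $O(m^{-4})$, compared with $m^{-1}$ for deep ensembles. It evaluates order $m^4$ untrained networks, which is also necessary.
3. **The cost of confidence intervals.** In classification, a fixed number of trainings cannot give valid intervals that always shrink to a point. Root-$n$ intervals need order $n^{1/4}$ trainings, and any larger order makes batching asymptotically exact.

Several lines of work are related. Neural tangent kernel (NTK) theory [3, 4] was extended to regularized classification by Plenk et al. [5], who sample the resulting ensemble using the full NTK Gram matrix. We start from the same infinite-width model. The effect of initialization can also be cancelled by starting from the zero function [7, 8]. For non-quadratic losses, this gives a predictor different from the ensemble (Appendix B). He and Lam [6] prove that batching and the cheap bootstrap are optimal among homogeneous unbiased intervals for a fixed number of evaluations of the target functional. Our question is the cost of one such evaluation. We know of no earlier lower bound for it, and of no earlier rate faster than $m^{-1}$ that is uniform over networks and sample sizes.

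On the technical side, Braverman et al. [9] showed that the unexplored part of a Wishart matrix remains Wishart after matrix-vector queries. This has been used for trace estimation in [10, 11]. A training can solve an arbitrarily ill-conditioned nonlinear system, and the posterior is then no longer Wishart, so we prove a substitute. Our predictor borrows the combination of low-rank approximation and random probing from Hutch++ and Nyström++ [12, 13]. Reduced models [14] and Taylor corrections with randomized traces [15] are established tools for computing expectations.

## 2 Statistical Framework and Training Budgets

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathcal Y$ be a dataset, and fix a loss $\mathcal L$ and a regularization parameter $\lambda>0$. As in [1], we work with linearized networks.

**Assumption 2.1 (Network).** A network consists of an NTK $K$, with separable reproducing kernel Hilbert space $\mathcal H$, and a random initial function $s$. The latter is a measurable centered Gaussian process with covariance $\Sigma$. We have $K(x,x)\le1$ and $\Sigma(x,x)\le1$ for all $x$. Training from $s$ gives
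$$\hat h_{n,s}=s+\arg\min_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\mathcal L\big(s(x_i)+g(x_i),y_i\big)+\lambda\|g\|_{\mathcal H}^2 .\tag{1}$$

The *infinite ensemble* is $\hat h_n^*=\mathbb E_s\hat h_{n,s}$, and $\hat h_{n,s}-\hat h_n^*$ is the procedural variability. Replacing the empirical distribution in (1) by a population $\pi$, and again averaging over $s$, defines $h^*$. These are the two targets of [1].

**Assumption 2.2 (Loss).** There is a constant $L$ such that, for every $y$, the function $\mathcal L(\cdot,y)$ is twice differentiable, $0\le\mathcal L''(\cdot,y)\le2$, $\mathcal L''(\cdot,y)$ is $L$-Lipschitz, and $|\mathcal L'(0,y)|\le L$. Moreover, $\mathcal L'(0,y)\ne0$ for some $y$.

The bound $2$ is a normalization. The last condition excludes losses for which predicting zero is optimal for every label. We call $\mathcal L$ *quadratic* if every $\mathcal L''(\cdot,y)$ is constant. Non-quadratic examples include the log-cosh loss, the pseudo-Huber loss, and the cross-entropy $\log(1+e^u)-yu$ with $y\in\{0,1\}$.

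**Black-box procedures.** A procedure with budget $(m,N)$ knows $\mathcal X,\mathcal L,\lambda,\mathcal D$ and a test point $x$, but not $K$ or $\Sigma$. It receives $N$ independent initial functions and requests $m$ trainings. For each training, it chooses one of these initial functions $s$, finitely many inputs $x_i'\in\mathcal X$, convex $C^2$ functions $\ell_i:\mathbb R\to\mathbb R$, and $\lambda'>0$. It receives
$$s+\arg\min_{g\in\mathcal H}\ \sum_i\ell_i\big(s(x_i')+g(x_i')\big)+\lambda'\|g\|_{\mathcal H}^2 .\tag{2}$$
All choices are measurable and may be adaptive and randomized. Evaluating received functions and all other computation are free.

This class contains deep ensembles, PNC, and the PNC-enhanced batching and cheap bootstrap of [1]. Some restriction on access is unavoidable, because a procedure that knows $K$ and $\Sigma$ can compute $\hat h_n^*$ with no training.

The minimax procedural error is
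$$\mathcal R(m,N)=\inf_{\hat T}\ \sup\ \mathbb E\big(\hat T-\hat h_n^*(x)\big)^2 .$$
The infimum is over procedures with budget $(m,N)$. The supremum is over input spaces, networks, datasets of any size, and test points.

Both assumptions hold throughout. Positive constants $c,C$ may change between occurrences. They depend only on $\mathcal L$, $\lambda$ and parameters declared fixed.

## 3 The Cost of Removing Procedural Variability

**Theorem 3.1 (Minimax procedural error).** *If $\mathcal L$ is quadratic, then $\mathcal R(1,1)=0$. Otherwise, for all $m,N\ge1$,*
$$c\,(m^{-4}+N^{-1})\ \le\ \mathcal R(m,N)\ \le\ C\,(m^{-4}+N^{-1}).$$

The first assertion is essentially known [1, 7, 8] and is included for contrast. We explain the lower bound first, then the predictor, and then the consequences for confidence intervals. Proofs are in the appendices.

### 3.1 Challenges from a Non-Quadratic Loss

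The hard networks act on the unit ball of $\mathbb R^p$. For $\kappa,\tau\in(0,\frac12]$ and a fixed matrix $0\preceq W\preceq\tau^2I$, consider
$$f(x)=\sqrt\kappa\,\theta_0+\theta_1^\top(\tau^2I-W)^{1/2}x+\omega^{-1/2}\,\theta_3^\top\Theta_2W^{1/2}x .$$
The three terms are a bias, a skip connection, and a two-layer linear block of width $\omega$. The bias starts at zero, and the other parameters start as independent standard Gaussians. The block contributes once to the initial covariance and twice to the NTK. As $\omega\to\infty$, we therefore obtain
$$\Sigma(x,x')=\tau^2x^\top x',\qquad K_W(x,x')=\kappa+x^\top(\tau^2I+W)x' .\tag{3}$$
In particular, initial functions carry no information about $W$.

Call a label distribution $\nu$ *admissible* if it is uniform on a finite list, possibly with repetitions, and
$$\psi(u)=\frac1{2\lambda}\int\mathcal L'(u,y)\,d\nu(y)$$
is not affine and satisfies $\psi(0)\ne0$. Every non-quadratic loss has an admissible $\nu$. To see this, take one label with non-constant $\mathcal L''$ and one with $\mathcal L'(0,y)\ne0$. If either has both properties, use it alone. Otherwise, use their uniform mixture.

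Let $\pi_p=\mathrm{Unif}\{e_1,\dots,e_p\}\otimes\nu$, and let $F(W)$ be $h^*(0)$ for the network (3) and population $\pi_p$. Since $\pi_p$ is the empirical distribution of a finite dataset, $F(W)$ is also $\hat h_n^*(0)$ for that dataset.

**Proposition 3.2 (Hard networks).** *Fix an admissible $\nu$. There are $\kappa,\tau,p_0,\eta_0$ with the following property. For $p\ge p_0$, $m\le p-2$ and $0<\eta\le\eta_0$, there is a prior on $\{W:0\preceq W\preceq\tau^2I,\ W\mathbf 1=0\}$ under which every interval $\mathcal I$ computed from $m$ trainings satisfies*
$$\mathbb P\Big(F(W)\in\mathcal I\ \text{ and }\ |\mathcal I|\le\eta^2\,\frac{(p-1-m)^2}{p^4}\Big)\le C\eta .$$
*This holds even if the procedure knows $\Sigma$ and $\pi_p$ and receives arbitrarily many initial functions and data points.*

The proof rests on the expansion
$$F(W)=F(0)+\kappa\gamma_p\,\frac{\operatorname{tr}W}{p^2}+O\Big(\frac{\|W\|^2}{p^2}\Big).\tag{4}$$
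Here $\gamma_p$ converges to a positive multiple of the covariance, over the initialization, between the slope and the curvature of the loss. A quadratic loss has constant curvature, so this covariance vanishes. For any other loss it can be made nonzero, and computing the ensemble then requires estimating the trace of a hidden matrix. Appendix A shows that trainings cannot do so accurately.

**Corollary 3.3 (Exact removal).** *For cross-entropy, suppose that $\Sigma$ is known and $n$ is sufficiently large. On datasets of size $n$, every procedure with $m\le n-2$ trainings has worst-case mean squared error at least $c(n-1-m)^4/n^8$. With $n$ trainings, zero error is attainable.*

### 3.2 A Low-Rank PNC Predictor

Let $\boldsymbol K$ be the NTK Gram matrix of the training inputs $\boldsymbol x$. For $v\in\mathbb R^n$, define
$$(\Gamma v)(x)=K(x,\boldsymbol x)^\top(\boldsymbol K+\lambda nI)^{-1}v,\qquad A=\boldsymbol K(\boldsymbol K+\lambda nI)^{-1}.$$
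A square-loss training from $s$ on the artificial labels $s(x_i)+v_i$ returns $s+\Gamma v$. One training thus supplies $\Gamma v$ and its vector of training values $Av$.

Define the coordinatewise map
$$\chi_s(g)_i=g_i-\tfrac12\mathcal L'\big(s(x_i)+g_i,y_i\big).$$
Its derivative $\chi_s'$ is diagonal with entries in $[0,1]$, and $\|A\|\le q:=1/(1+\lambda)$. Hence $v\mapsto\chi_s(Av)$ is a contraction, with a unique fixed point $v_s$. Comparing the first-order conditions of (1) and of ridge regression gives
$$\hat h_{n,s}=s+\Gamma v_s,\qquad \hat h_n^*=\Gamma\,\mathbb E_sv_s .\tag{5}$$
The entries of $v_s$ are the working responses familiar from quadratic majorization [16].

By (5), the infinite ensemble is a single square-loss fit to suitable artificial labels. Algorithm 1 estimates these labels from a low-rank approximation of $A$ and a randomized first-order correction.

> **Algorithm 1: Low-Rank PNC Predictor**
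>
> **Input:** Data $\mathcal D$, initial functions $s_1,\dots,s_N$, and an integer $k\ge1$.
>
> **Procedure:**
>
> **1.** Draw a standard Gaussian $\Omega\in\mathbb R^{n\times2k}$ and obtain $A\Omega$ from $2k$ trainings. Set $\tilde A=A\Omega(\Omega^\top A\Omega)^\dagger(A\Omega)^\top$. Write $\Delta=A-\tilde A$.
>
> **2.** For each $j$, solve $\tilde v_j=\chi_{s_j}(\tilde A\tilde v_j)$ and set $D_j=\chi'_{s_j}(\tilde A\tilde v_j)$. This uses no training.
>
> **3.** Let $P$ project onto $\min(k,n)$ leading eigenvectors of $R=\frac1{Nn}\sum_j\tilde v_j\tilde v_j^\top$, and let $Q=I-P$. Draw standard Gaussian $\xi_1,\dots,\xi_k\in\mathbb R^n$. From at most $2k$ trainings, obtain
> $$\hat\Delta=\Delta P+\frac1k\sum_{l=1}^k(\Delta Q\xi_l)(Q\xi_l)^\top .$$
>
> **4.** Form the labels $\hat v=\frac1N\sum_j\big[\tilde v_j+(I-D_j\tilde A)^{-1}D_j\hat\Delta\tilde v_j\big]$.
>
> **Output:** The function $\Gamma\hat v$, obtained from one more training.

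**Theorem 3.4 (Low-rank PNC).** *Algorithm 1 uses at most $4k+1$ trainings. For every network, dataset and test point,*
$$\mathbb E\big(\Gamma\hat v(x)-\hat h_n^*(x)\big)^2\le C(k^{-4}+N^{-1}).$$

The algorithm does not need the test point in advance, and the constant does not depend on $n$ or the input dimension. In root mean square, Step 1 leaves an error of order $k^{-1}$. The projection and the averaging in Step 3 each gain a further factor $k^{-1/2}$.

### 3.3 Constructing Confidence Intervals for Classification

Now let $\mathcal L$ be the cross-entropy and let the data be i.i.d. from $\pi$. The following is the usual influence-function expansion for kernel methods (compare [17]), averaged over the initialization.

**Proposition 3.5 (Large-sample expansion).** *For each network, $\pi$ and $x$, there is a function $IF$ with $|IF|\le C$ and $\mathbb E_\pi IF=0$ such that*
$$\mathbb E\Big|\hat h_n^*(x)-h^*(x)-\frac1n\sum_{i=1}^nIF(x_i,y_i)\Big|\le\frac Cn .$$

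Fix $\alpha\in(0,1)$ and a sufficiently small $\sigma_0>0$, depending on $\lambda$. Let $\mathcal P$ be the class of triples (network, $\pi$, $x$) with $\mathbb E_\pi IF^2\ge\sigma_0^2$.

For batching, fix $m'\ge2$ and run Algorithm 1 independently on $m'$ disjoint batches of size $\lfloor n/m'\rfloor$. Then form the usual Student interval, with $m'-1$ degrees of freedom, from the $m'$ predictions at $x$.

**Theorem 3.6 (The $n^{1/4}$ threshold).**

*(a) If $k/n^{1/4}\to\infty$ and $N/n\to\infty$, the batching interval covers $h^*(x)$ with probability tending to $1-\alpha$ and has expected length $O(n^{-1/2})$. Both statements are uniform over $\mathcal P$.*

*(b) For any $n$ and $N$, an interval that uses $m$ trainings and has coverage at least $1-\alpha$ throughout $\mathcal P$ has expected length at least $cm^{-2}$ at some member of $\mathcal P$.*

*(c) Fix $m$. Suppose that intervals $\mathcal I_n$ use $m$ trainings and that their coverage has limit inferior at least $1-\alpha$ at each member of $\mathcal P$. Then $\limsup_n\mathbb E|\mathcal I_n|\ge cm^{-2}$ at some member, with $c$ independent of $m$.*

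*Parts (b) and (c) hold for every non-quadratic loss if $\mathcal P$ is replaced by the class of all triples.*

Part (b) forces $m\ge cn^{1/4}$ for root-$n$ length. Part (c) uses the same pointwise notion of validity as [1], and rules out an analogue of its four-network intervals.

## 4 Concluding Remarks

Among the losses considered here, procedural noise can be removed with a bounded number of trainings only when the loss is quadratic. For the others, artificial labels still reduce the mean squared error from $m^{-1}$ to $m^{-4}$, and this exponent is optimal.

The results concern the infinite-width model with fixed $\lambda$. The lower bound is a worst case over architectures and does not apply to methods that compute the NTK from a known architecture. The upper bound counts trainings and initializations, not arithmetic, and we have not tested it numerically. The sharp dependence on $\lambda$ remains open.

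## Appendix A: Wishart Matrices under Training Queries

For a subspace $E$ of a Euclidean space, let $\mathbb S_+(E)$ be the cone of positive definite operators on $E$, extended by zero on $E^\perp$. Densities on this cone refer to $\prod_{i\le j}dS_{ij}$ in an orthonormal basis of $E$. This measure does not depend on the basis.

**Lemma A.1.** *Let $B_0\succ0$ and a subspace $E_0$ of dimension $d$ be known. Let $G\in\mathbb S_+(E_0)$ have density proportional to $e^{-\operatorname{tr}G/2}$. A query is a convex $C^2$ function $\Lambda$ on the ambient space, and its answer is the unique $g$ with*
$$g+(B_0+G)\nabla\Lambda(g)=0 .$$
*After $m<d$ adaptive queries, the conditional law of $\operatorname{tr}G$ has a density bounded by $1/(d-m)$.*

*Proof.* The answer exists and is unique because it minimizes the strongly convex function $\Lambda(g)+\frac12g^\top(B_0+G)^{-1}g$.

We claim that, given the first $t$ answers, we can write $B_0+G=B+S$. Here $B\succ0$ is known, $S\in\mathbb S_+(E)$ for a known subspace with $\dim E\ge d-t$, and $S$ has density proportional to
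$$e^{-\operatorname{tr}S/2}\prod_j\det\big(I+(B_j+S)H_j\big)\tag{6}$$
for finitely many known $B_j,H_j\succeq0$. This holds at $t=0$. Assume that it holds at $t<m$, and put $k=\dim E$.

*Step 1: Reduction to $E$.* Let $\Lambda$ be the next query. The map $\Phi(g)=g+B\nabla\Lambda(g)$ is a $C^1$ diffeomorphism, since $B^{-1}\Phi$ is the gradient of a strongly convex $C^2$ function. For $v\in E$, put
$$\beta(v)=-P_E\nabla\Lambda(\Phi^{-1}(v)),$$
where $P_E$ is the orthogonal projection onto $E$. Observing $g$ is equivalent to observing $v=\Phi(g)$, the unique solution in $E$ of
$$S\beta(v)=v.\tag{7}$$
With $\Lambda_2=\nabla^2\Lambda(\Phi^{-1}(v))$, the derivative of $\beta$ is $-H(v)$, where
$$H(v)=P_E\Lambda_2^{1/2}\big(I+\Lambda_2^{1/2}B\Lambda_2^{1/2}\big)^{-1}\Lambda_2^{1/2}P_E\succeq0 .$$
If $\beta(0)=0$, then $v=0$ for every $S$ and the posterior is unchanged. Otherwise $v\ne0$ for every $S$, and (7) gives $\beta(v)^\top v>0$.

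*Step 2: Change of variables.* On the open set $\{v\in E:\beta(v)^\top v>0\}$, define
$$S_v=\frac{vv^\top}{\beta(v)^\top v},\qquad E_v=E\cap\beta(v)^\perp .$$
Choose an orthonormal basis of $E$ whose first vector is $\beta(v)/\|\beta(v)\|$. Locally, this choice can be made $C^1$ in $v$. Taking the Schur complement of the first diagonal entry shows that the solutions $S\in\mathbb S_+(E)$ of (7) are exactly the matrices $S_v+S'$ with $S'\in\mathbb S_+(E_v)$. Since (7) determines $v$ from $S$, the map $(v,S')\mapsto S$ is a bijection onto $\mathbb S_+(E)$. It is $C^1$ in these local coordinates.

Differentiating (7) gives
$$(dS)\,\beta(v)=\big(I+SH(v)\big)\,dv .$$
In the basis at the point under consideration, the first column of $dS$ is therefore $\|\beta(v)\|^{-1}(I+SH(v))\,dv$. The remaining diagonal block is $dS'$ plus terms linear in $dv$. The Jacobian is block triangular, with determinant
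$$\|\beta(v)\|^{-k}\det\big(I+SH(v)\big)>0 .$$
Given $v$, the density of $S'$ is thus proportional to (6), evaluated at $S_v+S'$, times $\det(I+(S_v+S')H(v))$. This again has the form (6), with $B$ replaced by $B+S_v$ and $E$ by $E_v$. The claim follows.

*Step 3: The trace.* After $m$ queries, let $k=\dim E\ge d-m$ and $k'=k(k+1)/2$. Write $S=u\,\Xi$ with $\operatorname{tr}\Xi=1$. The volume element is proportional to $u^{k'-1}du\,d\Xi$. Each determinant in (6) equals
$$\det\big(I+H_j^{1/2}B_jH_j^{1/2}+u\,H_j^{1/2}\Xi H_j^{1/2}\big).$$
This is a positive constant times $\prod_i(1+u\mu_i)$, with all $\mu_i\ge0$. Given $\Xi$, the density of $u$ is therefore $u^{k'-1}e^{-u/2}$ times a polynomial with nonnegative coefficients.

It follows that $\operatorname{tr}S$ is a mixture of $\chi^2_{2j}$ laws with $j\ge k'$. By Stirling's inequality, the $\chi^2_{2j}$ density is at most $1/(2\sqrt j)\le1/k$. Finally, $\operatorname{tr}G-\operatorname{tr}S$ is known. ∎

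## Appendix B: Additional Remarks

1. **Regarding the zero initial function.** The predictor $\hat h_{n,0}$ has no procedural variance. It costs one training: use the losses $\mathcal L(u-s(x_i),y_i)/n$ in (2) and subtract $s$. For every non-quadratic loss, the last example in Appendix C.2 has $\hat h_{n,0}(x)\ne\hat h_n^*(x)$. Replicating that dataset leaves the difference unchanged. Centering therefore changes the target, and our lower bounds do not apply to a user who prefers $\hat h_{n,0}$.

2. **Regarding what a training reveals.** Query (2) returns the final trained function, without intermediate iterates or parameter gradients. A linear loss in (2) returns an NTK-vector product. The lower bounds thus also cover such products if each is counted as a query.

## Appendix C: Proofs

For vectors in $\mathbb R^n$, we now use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and the corresponding norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The same convention applies in $\mathbb R^p$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual spectral and Frobenius norms. Scalar functions act coordinatewise, and $Z\sim\mathcal N(0,1)$.

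### C.1 Proof of Proposition 3.2

Note that $0\le\psi'\le1/\lambda$ and that $\psi'$ is Lipschitz.

*Step 1: Choice of $\tau$ and $\kappa$.* Put $V(b)=\operatorname{Var}\psi(b+\tau Z)$. As $\tau\to0$, we have $V(b)/\tau^2\to\psi'(b)^2$ and $\mathbb E\psi(\tau Z)\to\psi(0)\ne0$. Since $\psi'$ is nonnegative and non-constant, we can fix $\tau\le\frac12$ such that $V$ is non-constant and $\mathbb E\psi(\tau Z)\ne0$. Gaussian convolutions of functions of polynomial growth are real analytic. Hence $V'$ has no zeros in some punctured neighborhood of $0$.

Let $b_*$ be the root of $b+\kappa\mathbb E\psi(b+\tau Z)=0$. The left side has slope at least one, so $0<|b_*|\le\kappa|\mathbb E\psi(\tau Z)|$. Fix $\kappa\le\frac12$ small enough that
$$\operatorname{Cov}\big(\psi(b_*+\tau Z),\psi'(b_*+\tau Z)\big)=\tfrac12V'(b_*)\ne0.\tag{8}$$

*Step 2: Proof of (4).* Let $0\preceq W\preceq\tau^2I$ with $W\mathbf 1=0$. Identify $s$ with $(s(e_i))_i\sim\mathcal N(0,\tau^2I)$. Let $g_W$ be the vector of values of the minimizer in (1) at $e_1,\dots,e_p$, and set $a_W=\psi(s+g_W)$. With $J=\mathbf 1\mathbf 1^\top/p$, the first-order condition gives
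$$g_W=-T_Wa_W,\qquad T_W=\kappa J+\frac{\tau^2I+W}{p},\qquad F(W)=-\kappa\,\mathbb E\langle\mathbf 1,a_W\rangle .$$
For $0\preceq T\preceq I$ and diagonal $0\preceq\bar D\preceq I/\lambda$, the identity
$$(I+T\bar D)^{-1}=I-T\bar D^{1/2}(I+\bar D^{1/2}T\bar D^{1/2})^{-1}\bar D^{1/2}$$
gives $\|(I+T\bar D)^{-1}\|\le1+1/\lambda$.

Put $\delta=g_W-g_0$. By the mean value theorem, there are diagonal matrices $\bar D_1,\bar D_2$ of this kind with
$$(I+T_0\bar D_1)g_0=-T_0\psi(s),\qquad (I+T_W\bar D_2)\delta=-Wa_0/p .$$
Consequently,
$$\|a_0\|_2\le C(1+\|s\|_2),\qquad \|\delta\|_2+\|a_W-a_0\|_2\le C\|W\|\,\|a_0\|_2/p.\tag{9}$$

Let $D=\operatorname{diag}\psi'(s+g_0)$. Taylor's theorem gives $a_W-a_0=D\delta+\rho$ with $\|\rho\|_1\le C\|\delta\|_2^2$. Since $\delta=-T_0(a_W-a_0)-Wa_W/p$, we obtain
$$(I+DT_0)(a_W-a_0)=-DWa_W/p+\rho.\tag{10}$$
The solution of $(I+T_0D)z=\mathbf 1$ is
$$z_i=\frac{\zeta}{1+\tau^2D_{ii}/p},\qquad \zeta=\Big(1+\frac\kappa p\sum_i\frac{D_{ii}}{1+\tau^2D_{ii}/p}\Big)^{-1},$$
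so $\|z\|_\infty\le1$. Pairing (10) with $z$ and using (9) yields
$$F(W)-F(0)=\frac\kappa p\,\mathbb E\langle Dz,Wa_0\rangle+O(\|W\|^2/p^2).$$
The vectors $Dz$ and $a_0$ do not depend on $W$. By permutation symmetry,
$$\mathbb E[(Dz)a_0^\top]=\gamma_pI+\gamma_p'\mathbf 1\mathbf 1^\top$$
for scalars $\gamma_p,\gamma_p'$. Since $W\mathbf 1=0$, we have $\mathbb E\langle Dz,Wa_0\rangle=\gamma_p\operatorname{tr}W/p$. This proves (4).

*Step 3: The coefficient $\gamma_p$.* Write $g_0=b_p\mathbf 1-\tau^2a_0/p$, where $b_p=-\kappa\langle\mathbf 1,a_0\rangle$. The random function $b\mapsto b+\kappa\langle\mathbf 1,\psi(s+b\mathbf 1)\rangle$ has slope at least one. Its value at $b_p$ is $O(\|a_0\|_2/p)$. Its value at $b_*$ has mean zero and variance $O(1/p)$. Hence $\mathbb E\|g_0-b_*\mathbf 1\|_2^2=O(1/p)$.

Put $\zeta_*=(1+\kappa\mathbb E\psi'(b_*+\tau Z))^{-1}$. Lipschitz continuity and the law of large numbers give
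$$\mathbb E\|a_0-\psi(s+b_*\mathbf 1)\|_2^2\to0,\qquad \mathbb E\|Dz-\zeta_*\psi'(s+b_*\mathbf 1)\|_2^2\to0 .$$
The quantity $\langle Dz,(I-J)a_0\rangle$ is the empirical covariance of the coordinates of $Dz$ and $a_0$. By (8),
$$\gamma_p\,\frac{p-1}p=\mathbb E\langle Dz,(I-J)a_0\rangle\longrightarrow\tfrac12\zeta_*V'(b_*)\ne0 .$$
Thus $|\gamma_p|\ge c$ for $p\ge p_0$.

*Step 4: The prior.* Let $G$ have the law in Lemma A.1 on $\mathbf 1^\perp\subset\mathbb R^p$. This is the Wishart law of dimension $p-1$ with $p$ degrees of freedom. An $a\times b$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [19, Theorem II.13]. Hence the event $\mathcal G=\{\|G\|\le9p\}$ has probability at least $\frac12$.

Put
$$r=p-1-m,\qquad \eta_0=\tau^2/9,\qquad \varepsilon=\eta r/p,\qquad W=\varepsilon G/p .$$
On $\mathcal G$ we have $\|W\|\le9\varepsilon\le\tau^2$. The prior is the law of $W$ given $\mathcal G$.

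We first analyze unconditioned $G$, for which (2) and (3) remain well defined. Condition on the data, the initial functions and the procedure's random seed, all of which are independent of $G$. Identify an affine function with its coefficient vector $g\in\mathbb R^{p+1}$. Then
$$\|g\|_{\mathcal H}^2=g^\top\operatorname{diag}(\kappa,\tau^2I+W)^{-1}g .$$
After subtracting the initial function and rescaling the objective, each training is a query in Lemma A.1, with $B_0=(p/\varepsilon)\operatorname{diag}(\kappa,\tau^2I)$ and $d=p-1$. The posterior density of $\operatorname{tr}G$ is therefore at most $1/r$.

On $\mathcal G$, expansion (4) reads
$$\Big|F(W)-F(0)-\frac{\kappa\gamma_p\eta r}{p^4}\operatorname{tr}G\Big|\le\frac{C\eta^2r^2}{p^4}.$$
If also $F(W)\in\mathcal I$ and $|\mathcal I|\le\eta^2r^2/p^4$, then $\operatorname{tr}G$ lies in an interval of length $C\eta r$ determined by the answers. This has probability at most $C\eta$. Conditioning on $\mathcal G$ at most doubles the bound. ∎

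### C.2 Proofs of the lower bound in Theorem 3.1 and of Corollary 3.3

*The term $m^{-4}$.* Fix $\eta$ so that the bound in Proposition 3.2 is at most $\frac12$. Apply it to the interval of length $\eta^2(p-1-m)^2/p^4$ centered at an estimator $\hat T$. Under the prior,
$$\mathbb E\big(\hat T-F(W)\big)^2\ge c\,(p-1-m)^4/p^8.\tag{11}$$
Taking $p=\max(p_0,2m+2)$ gives $\mathcal R(m,N)\ge cm^{-4}$.

*Corollary 3.3.* For cross-entropy, the point mass at $y=1$ is admissible. Hence (11) applies with $p=n$. Conversely, $n$ trainings give $\Gamma e_1,\dots,\Gamma e_n$, and thus $\Gamma$ and $A$. With $\Sigma$ known, (5) determines $\hat h_n^*$.

*The term $N^{-1}$.* Take $\mathcal X=[-1,1]$, a dataset with empirical distribution $\pi_1$, the test point $x=1$, and
$$K(x,x')=\kappa(1+xx'),\qquad\Sigma(x,x')=t\,xx',\qquad \kappa/2<t<\kappa\le\tfrac12 .$$
This is (3) with $p=1$, $\tau^2=t$ and $W=\kappa-t$. We choose $\kappa$ anew below. With $\Psi(u)=u+2\kappa\psi(u)$, the trained prediction is $\Psi^{-1}(s(1))$. The target is therefore
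$$\varphi(t)=\mathbb E\,\Psi^{-1}(\sqrt t\,Z),$$
which is real analytic on $(0,\infty)$.

Suppose that $\varphi$ is constant. Letting $t\to0$ shows that its value is $u_\kappa=\Psi^{-1}(0)$. Uniqueness of the Laplace transform then gives $\Psi^{-1}(a)+\Psi^{-1}(-a)=2u_\kappa$ for every $a$. Hence $\Psi(u_\kappa+\cdot)$ is odd, and $\psi'$ is symmetric about $u_\kappa$.

We have $0<|u_\kappa|\le2\kappa|\psi(0)|$. If $\varphi$ were constant for every $\kappa$, then $\psi'$ would have distinct centers of symmetry arbitrarily close together. It would have arbitrarily small periods and so be constant, contrary to admissibility.

We can therefore fix $\kappa$ and $t_0\in(\kappa/2,\kappa)$ with $\varphi'(t_0)\ne0$ and $\varphi(t_0)\ne u_\kappa$. The second property gives the example in Appendix B. For a small constant $c_1$, put $t_1=t_0(1+c_1/\sqrt N)$. The targets for $t_0$ and $t_1$ differ by at least $c/\sqrt N$. The laws of the $N$ initial functions have Kullback–Leibler divergence at most $c_1^2/4$. Trainings add no information, since $K$ is the same in both cases. Le Cam's two-point inequality gives $\mathcal R(m,N)\ge c/N$. ∎

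### C.3 Proofs of Theorem 3.4 and of the rest of Theorem 3.1

*Step 1: Basic bounds.* Write $K_x=K(x,\cdot)$. We have
$$\Gamma v=\Big(\frac1n\sum_iK_{x_i}\otimes K_{x_i}+\lambda I\Big)^{-1}\frac1n\sum_iv_iK_{x_i},$$
so $|\Gamma v(x)|\le\|v\|_1/\lambda$. Hence $\Gamma v(x)=\langle w,v\rangle$ for a vector with $\|w\|_\infty\le1/\lambda$. It also follows that $A_{ii}\le1/(\lambda n)$ and $\operatorname{tr}A\le1/\lambda$.

Let $\Pi$ project onto the range of $A^{1/2}\Omega$. Then $\tilde A=A^{1/2}\Pi A^{1/2}$, so $0\preceq\tilde A\preceq A$ and $|\tilde A_{ij}|\le1/(\lambda n)$. In particular,
$$\|\tilde A\|\le q,\qquad\|\tilde Av\|_\infty\le\|v\|_1/\lambda.\tag{12}$$
Write $v_j=v_{s_j}$ and $b_j=1+\|s_j(\boldsymbol x)\|_2$. The contraction property gives $\|v_j\|_2+\|\tilde v_j\|_2\le Cb_j$. Also $\mathbb Eb_j^4\le C$.

*Step 2: The low-rank error.* We use the following case of [18, Theorem 10.8]. Let $M_0$ be an $n\times n$ matrix, let $4\le k\le n/2$, and let $\Pi$ project onto the range of $M_0\Omega$. For $t\ge1$ and an absolute constant $C_0$,
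$$\|(I-\Pi)M_0\|\le C_0t^2\big(\sigma_{k+1}(M_0)+k^{-1/2}\|M_0\|_F\big)$$
except with probability at most $5t^{-k}+e^{-t^2/2}$.

Take $M_0=A^{1/2}$, and use $\sigma_{k+1}(M_0)\le k^{-1/2}\|M_0\|_F$ and $\|\Delta\|=\|(I-\Pi)A^{1/2}\|^2$. This gives $\|\Delta\|\le Ct^4/k$ with the same exceptional probability. For $17\le k\le n/2$, integration yields
$$\mathbb E\|\Delta\|^4\le Ck^{-4}.\tag{13}$$
For $k<17$, (13) follows from $\|\Delta\|\le1$. For $2k>n$, we have $\Delta=0$ almost surely.

*Step 3: The nonlinear remainder.* Put $\delta_j=Av_j-\tilde A\tilde v_j=A(v_j-\tilde v_j)+\Delta\tilde v_j$. Since $\|v_j-\tilde v_j\|_2\le\|\delta_j\|_2$ and $\|A\|\le q$,
$$\|v_j-\tilde v_j\|_2\le\|\delta_j\|_2\le C\|\Delta\|b_j .$$
Taylor's theorem gives $v_j-\tilde v_j=D_j\delta_j+\rho_j$ with $\|\rho_j\|_1\le C\|\delta_j\|_2^2$. Substituting $\delta_j=\tilde A(v_j-\tilde v_j)+\Delta v_j$, we get
$$(I-D_j\tilde A)(v_j-\tilde v_j)=D_j\Delta v_j+\rho_j .\tag{14}$$
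Let $u_j=(I-\tilde AD_j)^{-1}w$, so that $\|u_j\|_2\le C$. The identity $u_j=w+\tilde AD_ju_j$ and (12) also give $\|u_j\|_\infty\le C$. Pairing (14) with $u_j$ yields
$$\big|\langle w,v_j-\tilde v_j\rangle-\langle D_ju_j,\Delta\tilde v_j\rangle\big|\le C\|\Delta\|^2b_j^2 .$$
Set $M=\frac1{Nn}\sum_jD_ju_j\tilde v_j^\top$. The definition of $\hat v$ now implies
$$\Gamma\hat v(x)-\frac1N\sum_j\Gamma v_j(x)=\operatorname{tr}\big(M^\top(\hat\Delta-\Delta)\big)+O\Big(\|\Delta\|^2\,\frac1N\sum_jb_j^2\Big).\tag{15}$$
Since $\Delta$ is independent of the $s_j$, the remainder has second moment $O(k^{-4})$ by (13).

*Step 4: The random correction.* The trace in (15) equals
$$\frac1k\sum_l\big(\xi_l^\top B\xi_l-\operatorname{tr}B\big),\qquad B=QM^\top\Delta Q .$$
Given $\Omega$ and the $s_j$, it has mean zero and variance at most $2\|B\|_F^2/k\le2\|\Delta\|^2\|MQ\|_F^2/k$.

Factor $M=M_1M_2^\top$, where $M_1$ and $M_2$ have columns $D_ju_j/\sqrt{Nn}$ and $\tilde v_j/\sqrt{Nn}$. Then $\|M_1\|_F\le C$ and $M_2M_2^\top=R$. By the choice of $P$,
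$$\|MQ\|_F^2\le\|M_1\|_F^2\,\|QRQ\|\le\frac{C\operatorname{tr}R}{k}\le\frac C{kN}\sum_jb_j^2 .$$
With (13), the trace in (15) has second moment $O(k^{-4})$.

Finally, the variables $\Gamma v_j(x)$ are i.i.d. with mean $\hat h_n^*(x)$ by (5), and their variance is at most $C$. Their average contributes $O(N^{-1})$. This proves Theorem 3.4.

For the upper bound in Theorem 3.1, take $k=\lfloor(m-1)/4\rfloor$ if $m\ge5$. If $m<5$, output zero and use $|\hat h_n^*(x)|\le C$.

If $\mathcal L$ is quadratic, then $v_s$ is affine in $s$. Hence $\hat h_n^*=\hat h_{n,0}$, which costs one training by Appendix B. ∎

### C.4 Proofs of Proposition 3.5 and Theorem 3.6

*Proposition 3.5.* Fix $s$. Let $g_s$ and $\hat g_s$ be the population and empirical minimizers in (1), and put $f_s=s+g_s$. Define
$$\phi_s(x',y)=\mathcal L'(f_s(x'),y)K_{x'}+2\lambda g_s,\qquad H_s=\mathbb E_\pi\big[\mathcal L''(f_s(X),Y)K_X\otimes K_X\big]+2\lambda I .$$
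Optimality gives $\mathbb E_\pi\phi_s=0$. Together with $|\mathcal L'|\le1$, this gives $\|\phi_s\|_{\mathcal H}\le2$. Let $\bar\phi$ and $\hat H$ be the empirical versions of $\mathbb E_\pi\phi_s$ and $H_s$. Independence gives
$$\mathbb E\|\bar\phi\|_{\mathcal H}^2+\mathbb E\|\hat H-H_s\|_{\rm HS}^2\le C/n .$$
For $\delta=\hat g_s-g_s$, strong convexity gives $\|\delta\|_{\mathcal H}\le\|\bar\phi\|_{\mathcal H}/(2\lambda)$. Expanding the empirical first-order condition gives $\|\bar\phi+\hat H\delta\|_{\mathcal H}\le C\|\delta\|_{\mathcal H}^2$. Therefore
$$\mathbb E\|\delta+H_s^{-1}\bar\phi\|_{\mathcal H}\le C/n,$$
uniformly in $s$. Averaging over $s$ proves the claim with
$$IF(x',y)=-\mathbb E_s\langle K_x,H_s^{-1}\phi_s(x',y)\rangle_{\mathcal H}.$$

*Theorem 3.6(a).* Consider any sequence of members of $\mathcal P$. By Theorem 3.4 and Proposition 3.5, each batch error is the batch average of $IF$ plus a term of $L^1$ norm
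$$O(n^{-1}+k^{-2}+N^{-1/2})=o(n^{-1/2}).$$
The influence functions are uniformly bounded and have variance at least $\sigma_0^2$. By Lindeberg's theorem, the standardized batch errors converge jointly to independent standard Gaussians. The Student statistic thus converges to $t_{m'-1}$. The sequence was arbitrary, so coverage converges uniformly. The interval length is at most a constant times the sum of the absolute batch errors, whose expectation is $O(n^{-1/2})$.

*Theorem 3.6(b) and (c).* Take $\nu=\mathrm{Bernoulli}(3/4)$, which is admissible. We first check that the hard instances belong to $\mathcal P$. Let $K_0$ denote the kernel section at the test point $x=0$. Then
$$IF(e_i,1)-IF(e_i,0)=\mathbb E_s\langle K_0,H_s^{-1}K_{e_i}\rangle_{\mathcal H}.$$
We have $\|K_0\|_{\mathcal H}^2=\kappa$ and $2\lambda I\preceq H_s\preceq(\frac14+2\lambda)I$. Since $W\mathbf 1=0$, we also have $\|\frac1p\sum_iK_{e_i}-K_0\|_{\mathcal H}^2=\tau^2/p$. After increasing $p_0$, the average of the displayed differences over $i$ is at least $\kappa/(1+2\lambda)$. Hence
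$$\mathbb E_\pi IF^2\ge\mathbb E\operatorname{Var}(IF\mid X)\ge\frac{3\kappa^2}{16(1+2\lambda)^2}.$$
Any $\sigma_0^2$ below this value is sufficiently small.

Now take $p=\max(p_0,2m+2)$, and choose $\eta$ so that the bound in Proposition 3.2 is at most $(1-\alpha)/2$. Put $\ell_*=\eta^2/(4p^2)\ge cm^{-2}$. If coverage is at least $1-\alpha$ for every $W$, then under the prior
$$\mathbb P(|\mathcal I|>\ell_*)\ge(1-\alpha)/2 .$$
This proves (b).

For (c), the prior does not depend on $n$. Fatou's lemma shows that the coverage averaged over the prior has limit inferior at least $1-\alpha$. Thus $\liminf_n\mathbb P(|\mathcal I_n|>\ell_*)\ge(1-\alpha)/2$. The reverse Fatou lemma gives a fixed $W$ with
$$\limsup_n\mathbb P_W(|\mathcal I_n|>\ell_*)\ge(1-\alpha)/2,$$
which proves (c).

For a general non-quadratic loss, the last two paragraphs apply unchanged with any admissible $\nu$. ∎
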